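# The Gain of Near-Optimal Feedback in Convex Problems of Bolza

Claude

*Autonomous unpublished manuscript*

We estimate the Lipschitz constant that a feedback needs in order to be $\varepsilon$-optimal, from all initial states in the unit ball, for a convex problem of Bolza in $\mathbb R^n$ with bounded velocities and Lipschitz costs. For time-varying data, the worst case has order $\min\{\sqrt n/\varepsilon,\,1/\varepsilon^2\}$, up to a factor $\sqrt{\log(1/\varepsilon)}$ in the first term. Smoothing by Moreau envelopes gives the order $\varepsilon^{-2}$, which is therefore optimal among bounds independent of $n$, but not in any fixed dimension. For autonomous data, the order $\varepsilon^{-5/4}$ suffices in all dimensions, and $\varepsilon^{-1}$ is necessary.

Keywords: Convex optimal control, Lipschitz feedback, lower bounds, Moreau envelopes, self-dual smoothing

2020 Mathematics Subject Classification: 49N35, 49N60, 93B52, 90C25

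## 1. Introduction

The optimal feedback in a convex control problem is often discontinuous; see [6] for its regularity and [16] for the underlying Hamilton-Jacobi theory. Lipschitz optimal feedback is available under coercivity conditions [4]. For problems without them, Goebel [5, Section 4.2] proposed applying his self-dual smoothing $s_\lambda$ to the Lagrangian. The smoothed problems have Lipschitz optimal feedback, and his estimates bound the constant by $O(\lambda^{-3})$ away from the endpoint that carries the cost. How large this constant has to be, for a prescribed loss of optimality, is not addressed there.

Later results are of a different kind. Kunisch and Vásquez-Varas [8] obtain smooth near-optimal feedback from regularized value functions when the control cost is quadratic. Near-optimality of Lipschitz policies in stochastic problems is proved in [12] and [1], and the authors of [1] note that their density result does not bound the Lipschitz constant. Pfrommer et al. [11] start from a predictive control law that is already Lipschitz, and trade the distance to it against the size of second derivatives. We know of no earlier matching bounds for the Lipschitz constant, or *gain*, of an $\varepsilon$-optimal feedback.

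This paper gives such bounds for convex problems on $[0,1]$ with velocities and initial states in the unit ball and with $1$-Lipschitz costs. If the data may depend on time, the gain $G(n,\varepsilon)$ needed in the worst case satisfies, for $\varepsilon\le 1/6$,

$$\min\left\{\frac{\sqrt n}{6\varepsilon},\ \frac1{51\varepsilon^2}\right\}\ \le\ G(n,\varepsilon)\ \le\ \min\left\{\frac{4\sqrt{n\log(54/\varepsilon)}}{\varepsilon},\ \frac{17}{\varepsilon^2}\right\}. \tag{1}$$

The lower bound applies to every feedback that obeys the velocity constraint, however it is constructed. The order $\varepsilon^{-2}$ is attained by a variant of Goebel's feedback. The other upper bound halves the exponent in each fixed dimension, and rests on a different construction: any $N$ open-loop controls can be merged into one feedback of gain $K$ that does as well as the best of them, up to $\sqrt{2\log N}/K$.

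For autonomous data, the case considered in [5], the same construction gives gain $4\varepsilon^{-5/4}$ in every dimension. We also find the best constant in [5, Proposition 4.1]. Two gaps remain: the logarithm in (1), and the dimension-free exponent for autonomous problems, which we only locate between $1$ and $5/4$.

## 2. The case of time-varying problems

### 2.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^n$.

**Definition 2.1.** A *normalized problem* in $\mathbb R^n$ consists of

(a) a measurable mapping $t\mapsto U(t)$ from $[0,1]$ to the nonempty closed convex subsets of $\mathbb B$;

(b) a function $\ell:[0,1]\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that $\ell(t,x,v)$ is measurable in $t$, convex in $(x,v)$, $1$-Lipschitz in $x$ and in $v$, and $\ell(t,0,0)=0$;

(c) a convex $1$-Lipschitz function $g:\mathbb R^n\to\mathbb R$.

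It is *autonomous* if $U$ and $\ell$ do not depend on $t$.

A *control* is a measurable function $u$ with $u(t)\in U(t)$ for all $t\in[0,1]$. We do not identify controls that agree almost everywhere, and we set $\|u\|_\infty=\sup_t\|u(t)\|$. With $x(t)=\xi+\int_\tau^t u$, let

$$J(\tau,\xi,u)=\int_\tau^1\ell(t,x(t),u(t))\,dt+g(x(1)),\qquad V(\tau,\xi)=\inf_u J(\tau,\xi,u).$$

This is the problem of Bolza with Lagrangian $L=\ell+\delta_{U(t)}(v)$, where $\delta$ denotes an indicator function. After reversal of time, autonomous normalized problems belong to the class treated in [5].

The cost $J$ is convex in $(\xi,u)$, Lipschitz in $u$, and $(2-\tau)$-Lipschitz in $\xi$. Hence $V(\tau,\cdot)$ is convex and $2$-Lipschitz. For $\tau\le\sigma\le1$,

$$J(\tau,\xi,u)=\int_\tau^\sigma\ell(t,x(t),u(t))\,dt+J(\sigma,x(\sigma),u). \tag{2}$$

It follows that $J$ and $V$ are Lipschitz in $\tau$ with constant $\|\xi\|+4$. It also follows that a control which is $\eta$-optimal at $(\tau,\xi)$ is $\eta$-optimal at $(\sigma,x(\sigma))$.

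**Definition 2.2.** A *feedback of gain at most $K$* is a mapping $k:[0,1]\times\mathbb R^n\to\mathbb R^n$, measurable in $t$ and $K$-Lipschitz in $x$, with $k(t,x)\in U(t)$. Its *cost* at $(\tau,\xi)$ is the cost of the solution of $\dot x=k(t,x)$, $x(\tau)=\xi$. Its *loss* is this cost minus $V(\tau,\xi)$. It is *$\varepsilon$-optimal* if the loss is at most $\varepsilon$ on $[0,1]\times\mathbb B$.

We denote by $G(n,\varepsilon)$ the infimum of all $K$ such that every normalized problem in $\mathbb R^n$ has an $\varepsilon$-optimal feedback of gain at most $K$.

Requiring $k(t,x)\in U(t)$ everywhere loses nothing. Projection onto $U(t)$ does not increase the gain, and does not change trajectories along which $L$ is finite.

**Theorem 2.3.** *The inequalities (1) hold for all $n\ge1$ and $0<\varepsilon\le1/6$.*

The proof occupies the rest of this section and uses two standard facts. The first concerns the Moreau envelope

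$$e_\lambda f(x)=\min_y\left\{f(y)+\frac1{2\lambda}\|x-y\|^2\right\}$$

of a convex $c$-Lipschitz function $f$. One has $f-c^2\lambda/2\le e_\lambda f\le f$. The gradient $\nabla e_\lambda f(x)$ equals $(x-y)/\lambda$ for the minimizer $y$, has norm at most $c$, and is $1/\lambda$-Lipschitz in $x$.

For the second, let $\varphi(t,a)$ be integrable in $t$, and Lipschitz in $a$ uniformly in $t$, where $a$ ranges over a separable metric space. Then almost every $t$ is a *common Lebesgue point*, meaning that

$$\int_t^{t+h}\varphi(s,a)\,ds=h\,\varphi(t,a)+o(h)\quad\text{as }h\searrow0,\text{ for every }a.$$

Indeed, this holds for a countable dense set of $a$, and the Lipschitz bound extends it to all $a$.

### 2.2. A lower bound for all feedbacks

If only one direction of motion is available at each moment, a feedback of gain $K$ contracts volume at a rate of at most $K$, whatever the dimension. Open-loop controls, on the other hand, can bring a whole cube to a point. Volume comparisons are a known tool for bounding the data rate needed in control, see [3]. Here we use one to bound the gain.

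**Proposition 2.4.** *Let $m$ be an integer with $1\le m\le\min\{n,(6\varepsilon)^{-2}\}$. There is a normalized problem in $\mathbb R^n$, with $\ell=0$ and $g=\|\cdot\|$, for which every $\varepsilon$-optimal feedback has gain at least $\sqrt m/(6\varepsilon)$. For $m=1$ the problem is autonomous.*

**Proof.** Let $b_1,\dots,b_n$ be the standard basis, and put $h=6\varepsilon/\sqrt m$ and $\tau=1-mh\ge0$. Divide $[\tau,1]$ into consecutive intervals $I_1,\dots,I_m$ of length $h$. Let $U(t)$ be the segment $[-b_j,b_j]$ for $t\in I_j$, and $[-b_1,b_1]$ for $t<\tau$. The span of $b_1,\dots,b_m$ is invariant under all controls, and we identify it with $\mathbb R^m$.

The cube $Q=[-h,h]^m$ lies in $6\varepsilon\mathbb B\subset\mathbb B$. For $\xi\in Q$, the control equal to $-\xi_jb_j/h$ on $I_j$ shows that $V(\tau,\xi)=0$. Let $\Phi$ be the flow, from time $\tau$ to time $1$, of an $\varepsilon$-optimal feedback of gain at most $K$. Then $\Phi(Q)\subset\varepsilon\mathbb B$.

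The flow across $I_j$ is a homeomorphism that maps each line parallel to $b_j$ onto itself. By Gronwall's inequality, its inverse is $e^{Kh}$-Lipschitz. So it multiplies the length of a compact subset of such a line by at least $e^{-Kh}$. By Fubini's theorem, it multiplies the volume of a compact subset of $\mathbb R^m$ by at least the same factor. Therefore

$$\operatorname{vol}\Phi(Q)\ge\left(2he^{-Kh}\right)^m.$$

The unit ball of $\mathbb R^m$ has volume at most $\int e^{m(1-\|x\|^2)/2}\,dx=(2\pi e/m)^{m/2}$. Thus

$$2he^{-Kh}\le\varepsilon\sqrt{2\pi e/m}. \tag{3}$$

This says that $e^{Kh}\ge12/\sqrt{2\pi e}>e$, and so $K>1/h$. □

Take $m=\min\{n,\lfloor(6\varepsilon)^{-2}\rfloor\}$. Since $\lfloor r\rfloor\ge r/2$ for $r\ge1$, and $36\sqrt2<51$, the lower bound in (1) follows.

### 2.3. Feedback by smoothing

The feedback of [5] is optimal for the smoothed Lagrangian and may violate the original constraint. We use a variant that does not. Let

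$$H(t,x,p)=\max_{v\in U(t)}\{p\cdot v-\ell(t,x,v)\}$$

be the Hamiltonian. It is measurable in $t$ and $1$-Lipschitz in $x$ and in $p$. For $\lambda\in(0,1)$, put $W(t,\cdot)=e_\lambda V(t,\cdot)$ and $q(t,x)=\nabla_xW(t,x)$. Let $k_\lambda(t,x)$ be the $v$-component of the unique minimizer of

$$\ell(t,z,v)+\frac1{2\lambda}\|x-z\|^2+\frac\lambda2\|v\|^2+q(t,x)\cdot v\quad\text{over }(z,v)\in\mathbb R^n\times U(t). \tag{4}$$

In the notation of [5], $k_\lambda=\nabla_pE_\lambda H(t,x,-q)$, where $E_\lambda$ is the mixed Moreau envelope. Steering by an envelope of the value function is a classical idea [7, 2], used also in [8]. What we need is its quantitative form.

**Proposition 2.5.** *For any normalized problem, $k_\lambda$ is a feedback of gain at most $\lambda^{-2}+(2\lambda)^{-1}$, and its loss is at most $7\lambda/2$ on $[0,1]\times\mathbb R^n$.*

**Proof.** The function $W$ is Lipschitz on bounded sets, and convex and differentiable in $x$. So $q$ is continuous, and $k_\lambda$ is measurable in $t$ by [15, Theorem 14.37].

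At the minimizer of (4), the pair $((x-z)/\lambda,\,-q-\lambda v)$ is a subgradient of $L(t,\cdot,\cdot)$ at $(z,v)$. Write $\Delta$ for the difference between the quantities belonging to two states at the same time. Monotonicity of the subdifferential gives

$$\lambda\|\Delta v\|^2\le\frac1\lambda(\Delta x-\Delta z)\cdot\Delta z-\Delta q\cdot\Delta v\le\frac{\|\Delta x\|^2}{4\lambda}+\frac{\|\Delta x\|\,\|\Delta v\|}{\lambda}.$$

This implies the bound on the gain.

Next, compare the minimizer of (4) with the pairs $(x,v')$, $v'\in U(t)$. Since $\ell(t,z,v)+\|x-z\|^2/(2\lambda)\ge\ell(t,x,v)-\lambda/2$ and $\|v'\|\le1$, we get

$$H(t,x,-q)+q\cdot k_\lambda\le-\ell(t,x,k_\lambda)+\lambda. \tag{5}$$

Let $x(\cdot)$ be the closed-loop trajectory from $(\tau,\xi)$, and let $w(t)=W(t,x(t))$, a Lipschitz function. Fix a common Lebesgue point $t$ of $H$ at which $\dot w(t)$ exists and $\dot x(t)=k_\lambda(t,x(t))$. Put $q=q(t,x(t))$ and $y=x(t)-\lambda q$. Given $h>0$, take a control $u$ that is $h^2$-optimal at $(t,y)$. Use $y+\int_t^{t+h}u$ as a candidate in the minimum defining $w(t+h)$. By (2),

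$$\begin{aligned}
w(t+h)-w(t)&\le q\cdot(x(t+h)-x(t))-\int_t^{t+h}\big[\ell(s,y,u(s))+q\cdot u(s)\big]\,ds+O(h^2)\\
&\le q\cdot(x(t+h)-x(t))+\int_t^{t+h}H(s,y,-q)\,ds+O(h^2),
\end{aligned}$$

where the $O(h^2)$ terms are uniform in $u$. As $\|x(t)-y\|\le2\lambda$, inequality (5) yields

$$\dot w(t)\le-\ell(t,x(t),\dot x(t))+3\lambda.$$

Integrate, and use $w(\tau)\le V(\tau,\xi)$ and $w(1)\ge g(x(1))-\lambda/2$. □

The choice $\lambda=\varepsilon/4$ gives the bound $17/\varepsilon^2$ in (1).

Both orders in Proposition 2.5 can occur together, even for an autonomous problem on the line. Take $U=[-1,1]$, $\ell=0$ and $g(x)=\max\{x,\lambda x/2\}$. Then $V(t,x)=g(x-1+t)$, and $-k_\lambda(t,x)$ is the projection of $(x-1+t)/\lambda^2$ onto $[1/2,1]$. The gain is $\lambda^{-2}$ and the loss at $(0,0)$ is $\lambda/4$. So the remaining bound in (1) cannot come from a sharper analysis of $k_\lambda$.

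### 2.4. Feedback by mixing controls

At each state we now select an entire control, by minimizing its cost plus a penalty, and apply its current value. The penalty is strongly convex for the supremum norm, which bounds the gain. It is charged on all of $[0,1]$, including the past, so that along a trajectory it is paid only once.

Comparing the current plan with its own continuation is the usual argument in model predictive control [9]. Convex combinations of stored trajectories are used in [17], and the entropy penalty in Corollary 2.7 is familiar from [10].

**Theorem 2.6.** *For a normalized problem, let $\mathcal U$ be a nonempty convex set of controls, compact for $\|\cdot\|_\infty$. Let $D>0$, and let $\Omega:\mathcal U\to[0,D]$ be lower semicontinuous with*

$$\Omega((1-\theta)u+\theta u')\le(1-\theta)\Omega(u)+\theta\,\Omega(u')-\tfrac12\theta(1-\theta)\|u-u'\|_\infty^2 \tag{6}$$

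*for all $u,u'\in\mathcal U$ and $\theta\in[0,1]$. Then for every $K>0$ there is a feedback of gain at most $K$ whose cost, at every $(\tau,\xi)\in[0,1]\times\mathbb R^n$, is at most*

$$\min_{u\in\mathcal U}J(\tau,\xi,u)+\frac{\sqrt{2D}}K.$$

**Proof.** Put $\lambda=\sqrt{2D}/(4K)$ and $\gamma=1/(K\sqrt{2D})$, and define

$$F(t,x;y,u)=J(t,y,u)+\frac1{2\lambda}\|x-y\|^2+\gamma\,\Omega(u).$$

By compactness of $\mathcal U$ and coercivity in $y$, the function $F(t,x;\cdot,\cdot)$ attains its minimum over $\mathbb R^n\times\mathcal U$ at some $(y_{t,x},u_{t,x})$. Convexity of $J$ and (6) give, for all $(y,u)$,

$$F(t,x;y,u)-F(t,x;y_{t,x},u_{t,x})\ge\frac1{2\lambda}\|y-y_{t,x}\|^2+\frac\gamma2\|u-u_{t,x}\|_\infty^2. \tag{7}$$

In particular, the minimizer is unique. Since $J(t,\cdot,u_{t,x})$ is $(2-t)$-Lipschitz,

$$\|x-y_{t,x}\|\le(2-t)\lambda. \tag{8}$$

Set $k(t,x)=u_{t,x}(t)$, which belongs to $U(t)$.

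To bound the gain, take two states at the same time. Write (7) for each of them at the minimizer of the other, and add. The terms with $J$ and $\Omega$ cancel, leaving

$$\frac1\lambda\Delta x\cdot\Delta y\ge\frac1\lambda\|\Delta y\|^2+\gamma\|\Delta u\|_\infty^2.$$

Hence $\|\Delta u\|_\infty^2\le\|\Delta x\|^2/(4\lambda\gamma)=K^2\|\Delta x\|^2$.

Now apply the same addition to two times $t,t'$ and one state $x$. By (8) and the Lipschitz continuity of $J$ in time, $\|u_{t,x}-u_{t',x}\|_\infty^2\le C|t-t'|$, with $C$ independent of $t,t'$. So $k(\cdot,x)$ is the uniform limit, as $j\to\infty$, of the measurable functions $t\mapsto u_{\lfloor jt\rfloor/j,\,x}(t)$. Thus $k$ is a feedback of gain at most $K$.

To bound the cost, let $x(\cdot)$ be the closed-loop trajectory from $(\tau,\xi)$, and let $w(t)=\min F(t,x(t);\cdot,\cdot)$. By (8), $y$ can be confined to a bounded set in this minimum, and so $w$ is Lipschitz. For almost every $t$, the derivative $\dot w(t)$ exists, $\dot x(t)=k(t,x(t))$, and $t$ is a common Lebesgue point of the functions

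$$s\mapsto\big(u(s),\ \ell(s,y,u(s))\big),\qquad(y,u)\in\mathbb R^n\times\mathcal U.$$

Fix such a $t$. Let $(y,u)$ be the minimizer at $(t,x(t))$, and put $y_h=y+\int_t^{t+h}u$. Because $\dot x(t)=u(t)$, we have $x(t+h)-y_h=x(t)-y+o(h)$. By (2),

$$w(t+h)\le F(t+h,x(t+h);y_h,u)=w(t)-h\,\ell(t,y,u(t))+o(h).$$

Together with (8), this gives

$$\dot w(t)\le-\ell(t,x(t),\dot x(t))+(2-t)\lambda.$$

At the endpoints, $w(1)\ge e_\lambda g(x(1))\ge g(x(1))-\lambda/2$ and $w(\tau)\le\min_{\mathcal U}J(\tau,\xi,\cdot)+\gamma D$. On integrating, we find that the cost exceeds $\min_{\mathcal U}J(\tau,\xi,\cdot)$ by at most $\gamma D+2\lambda=\sqrt{2D}/K$. □

**Corollary 2.7.** *Let $u_1,\dots,u_N$, $N\ge2$, be controls for a normalized problem, and let $K>0$. There is a feedback of gain at most $K$ whose cost at every $(\tau,\xi)$ is at most $\min_iJ(\tau,\xi,u_i)+\sqrt{2\log N}/K$.*

**Proof.** On the unit simplex of $\mathbb R^N$, the function $\omega(\alpha)=\log N+\sum_i\alpha_i\log\alpha_i$ is continuous and has values in $[0,\log N]$. It is strongly convex with constant $1$ for the $\ell^1$ norm, since $\sum_i d_i^2/\alpha_i\ge(\sum_i|d_i|)^2$. Let $\mathcal U$ be the convex hull of the $u_i$, and let

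$$\Omega(u)=\min\Big\{\omega(\alpha)\ \Big|\ \sum_i\alpha_iu_i=u\Big\}.$$

This function is lower semicontinuous by compactness of the simplex. It satisfies (6) because $\|\sum_id_iu_i\|_\infty\le\sum_i|d_i|$. Apply Theorem 2.6 with $D=\log N$. □

We can now finish the proof of Theorem 2.3.

**Proof.** Only the first upper bound in (1) remains. Let $\eta=\varepsilon/18$. Take the times $t_i=i\eta\in[0,1]$ and an $\eta$-net $\{\xi_j\}$ of $\mathbb B$ with at most $(1+2/\eta)^n$ points. Choose an $\eta$-optimal control at each $(t_i,\xi_j)$. This gives $N\le(3/\eta)^{n+1}$ controls, so $\log N\le2n\log(54/\varepsilon)$.

Given $(\tau,\xi)\in[0,1]\times\mathbb B$, pick $i$ and $j$ with $t_i\le\tau\le t_i+\eta$ and $\|\xi-\xi_j\|\le\eta$. At time $\tau$, the corresponding control is $\eta$-optimal at a state within $2\eta$ of $\xi$. Since $J-V$ is $4$-Lipschitz in the state, this control is $9\eta$-optimal at $(\tau,\xi)$, and $9\eta=\varepsilon/2$. Corollary 2.7 with $K=2\sqrt{2\log N}/\varepsilon$ gives the bound. □

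The logarithm comes only from the size of the net. Proposition 2.4 uses one initial time and initial states in $6\varepsilon\mathbb B$. For such initial conditions, an $\varepsilon/10$-net with at most $121^n$ points is enough, and the argument above gives gain at most $7\sqrt n/\varepsilon$.

## 3. The case of autonomous problems

### 3.1. Gain of near-optimal feedback

The example in Proposition 2.4 changes direction abruptly. In autonomous problems, near-optimal controls can be chosen to vary more slowly, and this permits a lower gain.

**Theorem 3.1.** *Let $0<\varepsilon\le1/6$, and consider an autonomous normalized problem in any dimension.*

(a) *There is a feedback of gain at most $4\varepsilon^{-5/4}$ with loss at most $\varepsilon$ on $[0,1]\times\mathbb R^n$.*

(b) *If $\ell$ does not depend on $x$, the gain can be reduced to $1/\varepsilon$.*

By Proposition 2.4 with $m=1$, part (b) is sharp up to a factor of $6$. Together with Theorem 2.3, the same example shows that in each fixed dimension the worst-case gain for autonomous problems is $\varepsilon^{-1+o(1)}$.

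The proof of (a) rests on the next lemma. It applies Rockafellar's monotonicity property of Hamiltonian trajectories [13, Theorem 4] to a trajectory and its own shift in time.

**Lemma 3.2.** *For an autonomous normalized problem, any $(\tau,\xi)$ and any $\mu>0$, there is an absolutely continuous control $u$ with $\int_0^1\|\dot u\|^2\le2/\mu$ and $J(\tau,\xi,u)\le V(\tau,\xi)+\mu/2$.*

**Proof.** We may assume $\tau<1$. Let $u$ minimize $J(\tau,\xi,u)+\frac\mu2\int_\tau^1\|u\|^2$ over the $U$-valued elements of $L^2(\tau,1)$, and let $x$ be its trajectory. Then $J(\tau,\xi,u)\le V(\tau,\xi)+\mu/2$.

All terms of the objective are finite and continuous on $L^2$, so the sum and chain rules for subdifferentials apply. Subgradients of integral functionals are computed pointwise [14, Theorem 21]. We obtain $c\in\partial g(x(1))$, a selection $(a(t),b(t))\in\partial\ell(x(t),u(t))$, and normals $\nu(t)$ to $U$ at $u(t)$, such that

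$$c+\int_t^1a+b(t)+\mu u(t)+\nu(t)=0\quad\text{a.e.}$$

Put $p(t)=-c-\int_t^1a$. Then $\|\dot p\|\le1$ and $(\dot p,\,p-\mu u)\in\partial L(x,u)$ almost everywhere.

For $0<h<1-\tau$, write $\Delta f(t)=f(t+h)-f(t)$. Since $L$ does not depend on time, monotonicity of $\partial L$ gives

$$\frac d{dt}(\Delta x\cdot\Delta p)=\Delta x\cdot\Delta\dot p+\Delta u\cdot\Delta p\ge\mu\|\Delta u\|^2\quad\text{a.e. on }[\tau,1-h].$$

As $\|\Delta x\|\le h$ and $\|\Delta p\|\le h$, we get $\mu\int_\tau^{1-h}\|\Delta u\|^2\le2h^2$. By the difference quotient criterion, $u$ has an absolutely continuous representative with $\int_\tau^1\|\dot u\|^2\le2/\mu$. Its values lie in the closed set $U$. Extend it to $[0,\tau]$ by the constant $u(\tau)$. □

We now prove Theorem 3.1.

**Proof.** For (a), put $r=\sqrt{2/\varepsilon}$, and let $\mathcal U$ consist of the absolutely continuous controls with $\int_0^1\|\dot u\|^2\le r^2$. By Lemma 3.2, $\mathcal U$ contains an $\varepsilon/2$-optimal control for each initial condition. It is convex, and it is compact by the Arzelà-Ascoli theorem and weak lower semicontinuity of the $L^2$ norm. The quadratic form

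$$\Omega(u)=\frac{1+r}2\int_0^1\|u\|^2+\frac1{2r}\int_0^1\|\dot u\|^2$$

is lower semicontinuous on $\mathcal U$ and bounded there by $D=(1+2r)/2$. Every absolutely continuous $f$ with $\dot f\in L^2$ satisfies

$$\|f\|_\infty^2\le\int_0^1\|f\|^2+2\int_0^1\|f\|\,\|\dot f\|\le2\,\Omega(f).$$

Taking $f=u-u'$ gives (6). Apply Theorem 2.6 with $K=2\sqrt{1+2r}/\varepsilon\le4\varepsilon^{-5/4}$.

For (b), Jensen's inequality shows that constant controls suffice to attain $V$. Apply Theorem 2.6 to the constant controls, with $\Omega(u)=\|u\|_\infty^2/2$, $D=1/2$ and $K=1/\varepsilon$. □

### 3.2. Value functions under self-dual smoothing

In this subsection we use the setting of [5], without our normalization. Let $g$ on $\mathbb R^n$ and $L$ on $\mathbb R^{2n}$ be proper, lower semicontinuous and convex. For $\lambda\in(0,1)$, let $s_\lambda L=(1-\lambda^2)e_\lambda L+\frac\lambda2\|\cdot\|^2$ and

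$$V_\lambda(\tau,\xi)=\inf\left\{g(x(0))+\int_0^\tau s_\lambda L(x,\dot x)\,dt\ \Big|\ x(\tau)=\xi\right\}.$$

Under the growth conditions of [16], it is shown in [5, Proposition 4.1] that the finite convex function $V_\lambda(\tau,\cdot)$ has a Lipschitz gradient, with constant $2\lambda^{-2}(1-e^{-2\tau/\lambda})^{-1}$. One power of $\lambda$ can be saved.

**Proposition 3.3.** *Under these assumptions, for each $\tau>0$ the gradient of $V_\lambda(\tau,\cdot)$ is Lipschitz with constant $\lambda^{-1}\coth\tau$. For every $\lambda$ and $\tau$, this constant is the best possible.*

**Proof.** Let $\phi(t)=\sinh t/\sinh\tau$, so that $\int_0^\tau(\phi^2+\dot\phi^2)=\coth\tau$. If the arc $x$ ends at $\xi$, the arcs $x\pm\phi\zeta$ end at $\xi\pm\zeta$ and have the same initial cost. Since $\nabla s_\lambda L$ is $1/\lambda$-Lipschitz, taking the infimum over $x$ gives

$$V_\lambda(\tau,\xi+\zeta)+V_\lambda(\tau,\xi-\zeta)-2V_\lambda(\tau,\xi)\le\frac{\coth\tau}\lambda\|\zeta\|^2.$$

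For a finite convex function, this inequality is equivalent to the asserted Lipschitz bound.

For sharpness, take $n=1$, $g=\delta_{\{0\}}$ and $L(x,v)=|x|+|v|+\delta_{[-1,1]}(v)$, which meets the growth conditions. On $[-\lambda,\lambda]^2$ we have $s_\lambda L=(x^2+v^2)/(2\lambda)$. For small $\xi$, the arc $\phi\xi$ thus solves the Euler-Lagrange equation, and it is optimal by convexity. Hence $V_\lambda(\tau,\xi)=\xi^2\coth\tau/(2\lambda)$ near $\xi=0$. □

The gradient of the smoothed Hamiltonian is $1/\lambda$-Lipschitz. So, for $\tau$ bounded away from $0$, the feedback of [5] has Lipschitz constant $O(\lambda^{-2})$, as $k_\lambda$ does.

## 4. Examples

### 4.1. Time-invariant systems with one input

The rotating constraint of Proposition 2.4 can be replaced by a linear drift that preserves the norm.

**Proposition 4.1.** *Let $m$ be odd, with $1\le m\le(10\varepsilon)^{-2}$. There are a skew-symmetric $m\times m$ matrix $A$ and a vector $b\in\mathbb B$ with the following property. For the problem of minimizing $\|x(1)\|$ subject to $\dot x=Ax+bu$, $|u|\le1$, any control law $u(t,x)$ that is measurable in $t$, $K$-Lipschitz in $x$, and has loss at most $\varepsilon$ on $[0,1]\times\mathbb B$, satisfies $K\ge\sqrt m/(10\varepsilon)$.*

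**Proof.** Put $h=10\varepsilon/\sqrt m$, so that $mh\le1$. Let $S$ be the cyclic shift of $b_1,\dots,b_m$. As $m$ is odd, the eigenvalues of $S$ have the form $e^{i\theta}$ with $|\theta|<\pi$. So $S=e^{-hA}$ for a real skew-symmetric $A$ with $\|hA\|<\pi$.

The matrix $M=h^{-1}\int_0^he^{-sA}ds$ is normal, and its eigenvalues have modulus $\sin(\theta/2)/(\theta/2)\ge2/\pi$. Thus $b=(2/\pi)M^{-1}b_1$ lies in $\mathbb B$, and

$$\int_{(j-1)h}^{jh}e^{-sA}b\,ds=\frac{2h}\pi\,b_j,\qquad j=1,\dots,m.$$

Piecewise constant controls therefore steer each point of $Q=[-2h/\pi,2h/\pi]^m\subset\mathbb B$ to the origin in time $mh$. So the closed-loop flow $\Phi$ from time $1-mh$ to time $1$ maps $Q$ into $\varepsilon\mathbb B$.

The closed-loop vector field has divergence $b\cdot\nabla_xu\ge-K$. For $u$ smooth in $x$, Liouville's formula gives $\operatorname{vol}\Phi(Q)\ge e^{-Kmh}\operatorname{vol}Q$. The same bound holds for Lipschitz $u$ by mollification, since the images of $Q$ under the mollified flows eventually lie in any given neighborhood of $\Phi(Q)$. As in (3), we conclude that $e^{Kh}\ge40/(\pi\sqrt{2\pi e})>e$. □

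In the coordinates $e^{-tA}x$, this is a time-varying normalized problem. The norm of $A$ can be of order $1/h$, and Theorem 3.1, which allows no drift, does not apply.

### 4.2. One problem for all accuracies

For fixed $n$, the problem that needs gain of order $\sqrt n/\varepsilon$ can be chosen independently of $\varepsilon$. Keep $\ell=0$ and $g=\|\cdot\|$. Divide each interval $[1-2^{-i},1-2^{-i-1})$, $i\ge0$, into $n$ parts of length $h_i=2^{-i-1}/n$. Let $U(t)=[-b_j,b_j]$ on the $j$-th part, and $U(1)=\{0\}$.

At time $1-2^{-i}$, the value function vanishes on $[-h_i,h_i]^n$, and the remaining time is $2nh_i$. The volume estimate of Proposition 2.4 applies up to any time $t<1$, when the image of this cube must lie in $(\varepsilon+1-t)\mathbb B$. Letting $t\to1$ gives

$$2h_ie^{-2Kh_i}\le\varepsilon\sqrt{2\pi e/n}.$$

If $\varepsilon\le1/(12\sqrt n)$, some $h_i$ lies between $6\varepsilon/\sqrt n$ and $12\varepsilon/\sqrt n$. Every $\varepsilon$-optimal feedback then has gain at least $\sqrt n/(24\varepsilon)$.

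Finally, without convexity no finite gain need suffice. Let $n=1$, $U=[-1,1]$, $\ell=0$ and $g(x)=-|x|$, so that $V(0,\xi)=-|\xi|-1$. The flow $\Phi$ of any feedback, from time $0$ to time $1$, is continuous and satisfies $\Phi(-1)\le0\le\Phi(1)$. It therefore vanishes at some $\xi\in[-1,1]$, and the loss at $(0,\xi)$ is at least $1$.

## References

[1] O. Bokanowski, J.-F. Chassagneux, M. Scaratti, X. Warin: Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis, arXiv:2607.10254 (2026).

[2] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, A. I. Subbotin: Asymptotic controllability implies feedback stabilization, IEEE Trans. Automat. Control 42 (1997) 1394–1407.

[3] F. Colonius, C. Kawan: Invariance entropy for control systems, SIAM J. Control Optim. 48 (2009) 1701–1721.

[4] A. L. Dontchev, M. I. Krastanov, V. M. Veliov: On the existence of Lipschitz continuous optimal feedback control, Vietnam J. Math. 47 (2019) 579–597.

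[5] R. Goebel: Self-dual smoothing of convex and saddle functions, J. Convex Analysis 15(1) (2008) 179–190.

[6] R. Goebel: Regularity of the optimal feedback and the value function in convex problems of optimal control, Set-Valued Anal. 12 (2004) 127–145.

[7] N. N. Krasovskii, A. I. Subbotin: Game-Theoretical Control Problems, Springer, New York (1988).

[8] K. Kunisch, D. Vásquez-Varas: Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions, J. Differential Equations 411 (2024) 438–477.

[9] D. Q. Mayne, J. B. Rawlings, C. V. Rao, P. O. M. Scokaert: Constrained model predictive control: stability and optimality, Automatica 36 (2000) 789–814.

[10] Yu. Nesterov: Smooth minimization of non-smooth functions, Math. Program. 103 (2005) 127–152.

[11] D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, A. Jadbabaie: Improved sample complexity of imitation learning for barrier model predictive control, arXiv:2410.00859 (2024).

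[12] S. Pradhan, S. Yüksel: Near optimality of Lipschitz and smooth policies in controlled diffusions, arXiv:2405.16223 (2024).

[13] R. T. Rockafellar: Generalized Hamiltonian equations for convex problems of Lagrange, Pacific J. Math. 33 (1970) 411–427.

[14] R. T. Rockafellar: Conjugate Duality and Optimization, SIAM, Philadelphia (1974).

[15] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[16] R. T. Rockafellar, P. R. Wolenski: Convexity in Hamilton-Jacobi theory. 1: Dynamics and duality, SIAM J. Control Optim. 39 (2000) 1323–1350.

[17] U. Rosolia, F. Borrelli: Learning model predictive control for iterative tasks: a computationally efficient approach for linear system, IFAC-PapersOnLine 50(1) (2017) 3142–3147.
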